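# Cost-independent step bounds for relaxation methods in monotropic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng and Bertsekas proved that dual descent along elementary vectors, with exact line search, finds a feasible $\varepsilon$-complementary pair for a monotropic program in finitely many steps. We add further steps of this kind, with directions selected by linear programming, and obtain an explicit bound. If there are $m$ variables and the initial dual level set has diameter at most $R$, then $\mathrm{poly}(m)\,\kappa^*\log(6MR/\varepsilon)$ steps suffice for $\varepsilon\le R$. Here $\kappa^*\le M$ are circuit imbalances of the constraint matrix, and the costs enter only through $R$. For matrices of fixed size and small $\varepsilon$, this order is optimal in the worst case over all rules for choosing elementary directions. If some of the line searches are truncated, the factor $\kappa^*$ disappears.

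*Key words:* Monotropic program, dual descent, exact line search, elementary vector, circuit imbalance.

## 1. Introduction

Let $E$ be a real $n\times m$ matrix of rank $r\ge1$, and let $f_1,\dots,f_m:\mathbb R\to(-\infty,+\infty]$ be convex. The associated monotropic program [11] is

$$\text{(P)}\qquad \text{Minimize }\ \sum_{j=1}^m f_j(x_j)\quad\text{subject to } Ex=0 .$$

Write $g_j$ for the conjugate of $f_j$, and $l_j\le c_j$ for the endpoints of $\operatorname{dom}f_j$. A *price vector* $p\in\mathbb R^n$ determines a *tension* $t=E^Tp$. The tensions form a subspace $T$ of dimension $r$, and the dual problem is

$$\text{(D)}\qquad \text{Minimize }\ g(t)=\sum_{j=1}^m g_j(t_j)\quad\text{subject to } t\in T .$$

Fix $\varepsilon>0$ and a starting tension $t^0$. All norms are sup norms. The first three assumptions below are those of Tseng and Bertsekas [14].

**Assumption A.** The $f_j$ are closed, and (P) has a feasible point of finite cost.

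**Assumption B.** The $g_j$ are finite everywhere.

**Assumption C.** Each $f_j$ has a subgradient at any endpoint of its domain that belongs to the domain.

**Assumption D.** The set $\{t\in T\mid g(t)\le g(t^0)\}$ is bounded, and a bound $R\ge\varepsilon$ on its diameter is given.

Boundedness can always be arranged by eliminating variables that the constraints force to an endpoint (Section 8).

A pair $(x,p)$ satisfies *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) [1, 14] if

$$g_j^-(t_j-\varepsilon)\le x_j\le g_j^+(t_j+\varepsilon)\qquad\text{for all } j, \tag{1}$$

where $t=E^Tp$ and $g_j^\pm$ are the one-sided derivatives. The main theorem of [14] says that the relaxation method reaches a pair satisfying $\varepsilon$-CS and $Ex=0$ after finitely many iterations. Its proof is by contradiction and gives no bound.

A nonzero vector of a subspace is *elementary* if its support is minimal. We call $v\ne0$ *admissible* if $(u,v)$ is an elementary vector of $\{(p,E^Tp)\mid p\in\mathbb R^n\}$ for some $u$. A *dual descent step* strictly decreases $g$ by moving $t$ to a minimizer of $g$ on a ray $\{t+\lambda v\mid\lambda\ge0\}$ with $v$ admissible, while $p$ moves along $u$. Every price change in [14] is such a step.

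Two parameters of $E$ will appear. The first is any given number $M$ with $|v_j|\le M|v_k|$ whenever $v$ is admissible and $v_k\neq0$. For integer $E$, Cramer's rule lets us take the largest absolute subdeterminant. The second is the optimal circuit imbalance of Dadush, Huiberts, Natura and Végh [4]:

$$\kappa^*=\inf_{d>0}\ \max\Big\{\frac{d_j|v_j|}{d_k|v_k|}\ \Big|\ v\text{ elementary in }T,\ v_k\neq0\Big\}. \tag{2}$$

We have $1\le\kappa^*\le M$, and we may take $M=1$ when $E$ is totally unimodular.

In this paper we interleave the iterations of [14] with additional dual descent steps, whose directions are computed from a piecewise linear model of $g$ around the current point. Under Assumptions A–D we prove the following.

(i) The method reaches $\varepsilon$-CS and $Ex=0$ after
$$O\big(mr\,(m+r\kappa^*)\log(2m)\,\log(6MR/\varepsilon)\big)$$
dual descent steps. No smoothness, curvature or Lipschitz constant is involved.

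(ii) There are problems with $R=3$ and arbitrarily large $\kappa^*$ on which *every* sequence of dual descent steps needs $\Omega(r\kappa^*\log(1/\varepsilon))$ steps. Moreover, every matrix of full row rank with sufficiently large $\kappa^*$ admits costs that force $\Omega((\kappa^*)^{1/(20m^3)}\log(1/\varepsilon))$ steps as $\varepsilon\to0$.

(iii) If some steps may stop short of the line minimum, then $O(m^3\log(2m)\log(6MR/\varepsilon))$ steps suffice. Exact line search can thus be exponentially worse than truncated search, in terms of the encoding length of $E$.

The closest earlier work concerns other methods that move along elementary vectors. The canceling methods of Karzanov and McCormick [9] are polynomial for totally unimodular matrices. For other matrices their analysis depends on the entries of a Graver basis (see [6, Section 8.4]). Tseng [13] gave a complexity analysis of an $\varepsilon$-out-of-kilter method for general monotropic programs. It rests on each index approaching its characteristic curve monotonically, a property that exact line search need not preserve. Greedy augmentation reduces the cost gap geometrically [7], but converting a small gap into (1) requires information on the costs. To our knowledge, no bound of type (i) has been published for exact line search with general separable convex costs.

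For linear objectives, walks with maximal steps along elementary vectors exist whose length is logarithmic in the circuit imbalance [5]. Natura [10] has recently removed this dependence altogether. By (ii), neither result extends to convex costs with exact line search and stopping rule (1).

Problem (P) can also be solved through linear programs with no restriction on directions, as in Hochbaum and Shanthikumar [8] and Chubanov [3]. We count descent steps and claim no improvement in running time over such methods.

Section 2 shows when a coordinate of the tension may be frozen. Section 3 constructs the model, and Section 4 derives directions from it. The method is stated in Section 5. We prove (i) and (iii) in Section 6, and (ii) in Section 7.

## 2. Level sets and frozen indexes

Every elementary vector $v$ of $T$ is admissible. To see this, choose $u$ of minimal support with $E^Tu=v$. The rows of $E$ used by $u$ are independent, so every $(p,E^Tp)$ supported within the support of $(u,v)$ is a multiple of $(u,v)$.

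We use Rockafellar's *conformal decomposition* [11, Chapter 10]. Every nonzero $d\in T$ is a sum of at most $r$ elementary vectors $v$ of $T$ such that $v_jd_j>0$ whenever $v_j\ne0$. Such a sum can be found in polynomially many arithmetic operations. Each $v_j$ lies between $0$ and $d_j$.

For $v,t\in T$ put
$$C^\varepsilon(v,t)=\sum_{v_j<0}g_j^-(t_j-\varepsilon)v_j+\sum_{v_j>0}g_j^+(t_j+\varepsilon)v_j .$$
We need only the following two facts about the relaxation method.

**Proposition 1** ([14, Propositions 1 and 6, Sections 4 and 5]).

(a) *If $C^\varepsilon(v,t)<0$, then $g(t+\varepsilon v/\|v\|)<g(t)$.*

(b) *Start the relaxation method, with the priority rule of [14, Proposition 6], from a pair satisfying $\varepsilon$-CS. After finitely many iterations that change only $x$ and preserve $\varepsilon$-CS, it either reaches $Ex=0$ or makes a dual descent step along an admissible $v$ with $C^\varepsilon(v,t)<0$.* □

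Our method maintains a tension $t$ and a set $F$ of *frozen* indexes, initially empty. Define
$$T_F=\{v\in T\mid v_j=0\ \ \forall j\in F\},\qquad J=\{j\mid v_j\ne0\text{ for some }v\in T_F\},$$
$$\Lambda=\{y\in t+T_F\mid g(y)\le g(t)\},\qquad \gamma=g(t)-\min_{y\in\Lambda}g(y).$$
We call $\gamma$ the *gap*. Let $I_j=\{y_j\mid y\in\Lambda\}$, and let $w_j$ be the length of this interval. The *depth* of a point of an interval is its distance to the nearer endpoint.

Set $\theta=\varepsilon/M$. The state $(t,F)$ will change in only two ways:

- $t$ moves to another point of $\Lambda$;
- an index $j\in J$ with $w_j<\theta$ is added to $F$.

Hence $\Lambda$ is compact and convex, has diameter at most $R$, and only shrinks. Each freezing lowers $\dim T_F$ by one. The device is in the spirit of Tardos's variable fixing [12], and it is justified as follows.

**Proposition 2.** *At any state reached in this way, every admissible $v$ with $C^\varepsilon(v,t)<0$ belongs to $T_F$.*

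**Proof.** Suppose not, and let $j$ be the earliest frozen index with $v_j\ne0$. Let $F'$ and $\Lambda'$ be the values of $F$ and $\Lambda$ just before $j$ was frozen. Then $v\in T_{F'}$ and $t\in\Lambda'$. By Proposition 1(a), $t+\varepsilon v/\|v\|\in\Lambda'$ also. The $j$th coordinates of these two points differ by at least $\varepsilon/M=\theta$, so $j$ could not have been frozen. □

## 3. A piecewise linear model of the dual cost

The next procedure either freezes an index or finds a polytope that contains $\Lambda$ and fits inside $\Lambda$ when shrunk by a factor of six. It is called only when $J\neq\emptyset$. Put $\delta=\theta/(288m^2)$. By an *offset* we mean $0$ or a number $\pm2^i\delta$ with $i$ a nonnegative integer and $2^i\delta\le R$.

**Model procedure.** Define
$$L_j(s)=\max_{\text{offsets }o}\big\{g_j(t_j+o)+g_j^+(t_j+o)(s-t_j-o)\big\},\qquad L(y)=\sum_jL_j(y_j),$$
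$$Q=\{y\in t+T_F\mid \|y-t\|\le R,\ L(y)\le g(t)\}.$$
Compute a minimizer $y^0$ of $L$ over $Q$. For each $j\in J$, compute points $y^{j+}$ and $y^{j-}$ that maximize and minimize $y_j$ over $Q$, and set $W_j=y_j^{j+}-y_j^{j-}$.

If $W_j<\theta$ for some $j\in J$, freeze one such $j$. Otherwise let $\bar y$ be the average of the $2|J|$ points $y^{j\pm}$, and return the map
$$\varphi(y)=\tfrac16\,(3t+y^0+\bar y+y).$$

We have $L_j\le g_j$, with equality at every point $t_j+o$. Therefore $\Lambda\subseteq Q$ and $w_j\le W_j$, so the freezing obeys the rule of Section 2.

**Proposition 3.** *If the model procedure returns $\varphi$, then*
$$g(\varphi(y))\le g(t)-\gamma/8\qquad\text{for all }y\in Q .$$
*In particular, $\varphi(Q)\subseteq\Lambda$, and $w_j\ge W_j/6\ge\theta/6$ for all $j\in J$.*

**Proof.** Let $G=g(t)-L(y^0)$. Then $G\ge\gamma$.

The point $y^0$ minimizes $L$ over $\{y\in t+T_F\mid\|y-t\|\le R\}$. By linear programming duality, there is a vector $\xi\perp T_F$ such that each function
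$$\ell_j(s)=L_j(s)-L_j(y^0_j)-\xi_j(s-y_j^0)$$
is nonnegative on $[t_j-R,t_j+R]$. On $Q$ we have $\sum_j\ell_j(y_j)=L(y)-L(y^0)\le G$. Hence
$$0\le\ell_j\le G\quad\text{on } Q_j=[y_j^{j-},y_j^{j+}],\qquad j\in J. \tag{3}$$

Fix $y\in Q$, and put $z=(y^0+\bar y+y)/3$ and $d=z-t$. Then
$$z\in Q,\qquad L(z)\le g(t)-G/3,\qquad \varphi(y)=t+d/2 .$$
The depth of $\bar y_j$ in $Q_j$ is at least $W_j/(2m)$, so the depth of $z_j$ is at least $W_j/(6m)$. We claim that, for every $j$,
$$g_j(t_j+d_j/2)-g_j(t_j)\le\tfrac12\big(L_j(z_j)-L_j(t_j)\big)+\frac{G}{24m}. \tag{4}$$

This is clear if $d_j=0$, so assume $d_j\ne0$. Then $j\in J$. For any offset $o$ with the sign of $d_j$ and $|o|\ge|d_j|/2$, convexity of $g_j$ gives
$$g_j(t_j+d_j/2)-g_j(t_j)\le\frac{d_j}{2}\cdot\frac{L_j(t_j+o)-L_j(t_j)}{o}. \tag{5}$$
If $|d_j|\ge\delta$, choose $o$ with $|d_j|/2\le|o|\le|d_j|$. Then (4) follows from (5) and the convexity of $L_j$.

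If $|d_j|<\delta$, choose $|o|=\delta$. The points $t_j$ and $t_j+o$ are within $\delta\le W_j/(12m)$ of $z_j$, so all three have depth at least $W_j/(12m)$ in $Q_j$. By (3), chords of $\ell_j$ between such points have slope at most $12mG/W_j$ in absolute value. Any two of the corresponding chord slopes of $L_j$ therefore differ by at most $24mG/W_j$. Replacing the chord in (5) by the chord from $t_j$ to $z_j$ changes the right side by at most
$$\frac\delta2\cdot\frac{24mG}{W_j}\le\frac{G}{24m}.$$
This proves (4). Summing over $j$ gives $g(\varphi(y))-g(t)\le-G/6+G/24=-G/8\le-\gamma/8$. □

## 4. Selecting the descent directions

Throughout this section, the model procedure has just returned $\varphi$ at the state $(t,F)$. We use its output in two ways. The first is the familiar greedy choice from a conformal decomposition (cf. [7]).

**Greedy step.** If $\varphi(\bar y)\ne t$, decompose $\varphi(\bar y)-t$ conformally and pick a term $v$ that minimizes $g(t+v)$. If $g(t+v)<g(t)$, make a dual descent step along $v$.

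**Proposition 4.** *After a greedy step the gap is at most $(1-\frac1{8r})\gamma$.*

**Proof.** Let $d=\varphi(\bar y)-t$. If $d=0$, then $\gamma=0$ by Proposition 3. Otherwise, each term $v$ satisfies
$$g_j(t_j+v_j)-g_j(t_j)\le \frac{v_j}{d_j}\big(g_j(t_j+d_j)-g_j(t_j)\big)\qquad\text{whenever }d_j\neq0 .$$
Summing over $j$ and over the terms gives $\sum_v(g(t+v)-g(t))\le g(t+d)-g(t)\le-\gamma/8$. There are at most $r$ terms. □

When the $g_j$ are steep, the gap can fall by a large factor while $\Lambda$ hardly changes. Our second procedure is designed to shrink $\Lambda$ itself. In the rest of this section, $\Lambda$, $I_j$ and $w_j$ keep their values at $(t,F)$, and $s\in\Lambda$ denotes the moving tension.

Define the *targets*
$$b^{j\pm}=\varphi\big((\bar y+y^{j\pm})/2\big),\qquad j\in J.$$
The $k$th coordinate of $(\bar y+y^{j\pm})/2$ has depth at least $W_k/(4m)$ in $Q_k$. Since $\varphi(Q)\subseteq\Lambda$, every target $b$ satisfies
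$$b_k\text{ has depth at least }W_k/(24m)\text{ in }I_k,\qquad k\in J. \tag{6}$$

Also $b_j^{j+}-b_j^{j-}=W_j/12$. Given $s$ and $j$, we can thus choose $b\in\{b^{j+},b^{j-}\}$ with $|b_j-s_j|\ge W_j/24$. Decompose $b-s$ conformally, and take a term $v$ with the largest $|v_j|$. We call $v$ the *candidate for $j$*. It lies in $T_F$ and satisfies
$$|v_j|\ge|b_j-s_j|/r\ge W_j/(24r). \tag{7}$$
Decomposing the displacement to a target is also the basic move in [5, 10]. There the target is derived from a known optimum, whereas here no optimum is known.

**Exact sweep.** Set $s=t$ and $S=\emptyset$. Repeat the following steps until $S=J$.

*Step 1.* Compute a candidate for each $j\in J\setminus S$. Among them, select a candidate $v$ that maximizes
$$\min\{|v_k|/W_k\mid v_k\ne0,\ k\notin S\}. \tag{8}$$

*Step 2.* If $g(s+v/2)<g(s)$, make a dual descent step from $s$ along $v$. In either case, add the support of $v$ to $S$.

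Each selected vector is nonzero at an index where all earlier ones vanish. The selected vectors are therefore independent, and there are at most $r$ passes.

**Truncated sweep.** Set $s=t$. For each $j\in J$ in turn, compute a candidate $v$ for $j$ and move $s$ to the nearest minimizer of $g$ on the segment $[s,s+v/2]$.

For the analysis only, put
$$\mu=\begin{cases}\max\{m,r\kappa^*\}&\text{for the exact sweep,}\\ m&\text{for the truncated sweep,}\end{cases}\qquad\eta=\frac1{48\mu}.$$
Let $t^*$ minimize $g$ on $t+T_F$. Since $g$ is finite, it has a subgradient $x^*\perp T_F$ at $t^*$. The convex functions
$$h_j(\sigma)=g_j(\sigma)-g_j(t_j^*)-x_j^*(\sigma-t_j^*)$$
are nonnegative, and
$$\sum_{j\in J}h_j(y_j)=g(y)-g(t^*)\qquad\text{for all }y\in t+T_F. \tag{9}$$
Finally, let
$$H=\max\{h_j(\sigma)\mid j\in J,\ \sigma\text{ has depth at least }\eta w_j\text{ in }I_j\}. \tag{10}$$

**Proposition 5.** *After either sweep the gap is at most $2m^3H$.*

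**Proof.** By (6), $h_k(b_k)\le H$ for every target $b$ and every $k\in J$. If $v$ is a candidate at $s$ with target $b$, then $s_k+v_k$ lies between $s_k$ and $b_k$. This has two consequences for $k\in J$:
$$h_k(s_k+\lambda v_k)\le\max\{h_k(s_k),H\}\qquad\text{for }0\le\lambda\le1, \tag{11}$$
$$s_k+v_k/2\ \text{ has depth at least }|v_k|/2\text{ in }I_k. \tag{12}$$

*Exact sweep.* We first show that the selected candidate has value at least $1/(24r\kappa^*)$ in (8). Fix $d>0$, and let $\kappa_d$ be the maximum in (2). Take $j\in J\setminus S$ with the largest $d_jW_j$, and let $v$ be its candidate. For $k\notin S$ with $v_k\ne0$, (7) gives
$$\frac{|v_k|}{W_k}=\frac{d_k|v_k|}{d_kW_k}\ge\frac{d_j|v_j|}{\kappa_d\,d_jW_j}\ge\frac1{24r\kappa_d}.$$
The selected candidate does at least as well, and $d$ was arbitrary. This proves the assertion.

Now let $v$ be the selected candidate, and let $s'$ and $S'$ be the values after the pass. By the assertion, (12) and (10),
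$$h_k(s_k+v_k/2)\le H\qquad\text{for } k\in S'\setminus S.$$
Whether or not a step was made, $g(s')\le g(s+v/2)$. These two points agree outside $S'$. Hence (9) and (11) give
$$\sum_{k\in S'}h_k(s'_k)\le\sum_{k\in S'}h_k(s_k+v_k/2)\le\sum_{k\in S}h_k(s_k)+mH .$$
This holds however far the line search runs past $s+v/2$. After at most $r$ passes $S=J$, so the gap is at most $rmH$.

*Truncated sweep.* Let $s'=s+\lambda v$ be the result of the pass for $j$, with target $b$. If $\lambda=\frac12$, then (7), (12) and $r\le m$ give $h_j(s_j')\le H$.

Suppose $\lambda<\frac12$. For $v_k\ne0$, let $D_k=h_k'(s_k';v_k)$ be the directional derivative, and put $\beta_k=(b_k-s_k')/v_k$. Then
$$\sum_kD_k=g'(s';v)\ge0,\qquad \beta_k\ge\tfrac12,\qquad\beta_j\le r.$$
Convexity gives
$$\beta_kD_k\le h_k(b_k)-h_k(s_k')\le H-h_k(s_k').$$
Thus $D_k\le2H$ for all $k$, and so $-D_j\le2(m-1)H$. It follows that
$$h_j(s_j')\le H-\beta_jD_j\le H+2r(m-1)H\le2m^2H.$$

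By (11), later passes preserve the bound $2m^2H$ on $h_j$. Summing over $j\in J$ completes the proof. □

## 5. The guided relaxation method

The method starts from $t=t^0$ and $F=\emptyset$, and repeats the round below. Its *exact version* uses exact sweeps, so that every price change is a dual descent step. Its *truncated version* uses truncated sweeps. Neither version needs to know $\kappa^*$.

**Guided relaxation round.**

*Step 1. (Ordinary relaxation.)* Choose $x$ satisfying (1), and run the relaxation method as in Proposition 1(b). If it reaches $Ex=0$, stop and return $(x,p)$. Otherwise go to Step 2 after its first dual descent step.

*Step 2. (Sweep.)* Call the model procedure. If it freezes an index, end the round. Otherwise perform a sweep and set $t=s$.

*Step 3. (Gap reduction.)* Repeat the following $\lceil8r\ln(4m^3)\rceil$ times: call the model procedure, end the round if it freezes an index, and otherwise perform a greedy step.

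**Validity and work per round.** By Proposition 2, the direction used in Step 1 lies in $T_F$. So $t$ stays in $\Lambda$, and $J\ne\emptyset$ whenever Step 2 is reached. The other directions lie in $T_F$ by construction. All line minima exist because $\Lambda$ is compact.

A call of the model procedure uses $O(m\log(2mMR/\varepsilon))$ values and slopes of the $g_j$. It solves $2m+1$ linear programs with $O(m)$ variables and $O(m\log(2mMR/\varepsilon))$ inequalities.

The pivoting in Step 1 may also be replaced by one linear program. Either (1) has a solution with $Ex=0$, or Farkas' lemma yields $v\in T$ with $C^\varepsilon(v,t)<0$. In the latter case some term of a conformal decomposition of $v$ has the same property, because $C^\varepsilon$ is additive over these terms.

## 6. Bound on the number of steps

The following is our main result.

**Proposition 6.** *Under Assumptions A–D, the guided relaxation method returns a pair satisfying $\varepsilon$-CS and $Ex=0$ within $51\,m\mu\ln(6MR/\varepsilon)$ rounds. Consequently:*

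(a) *the exact version makes $O\big(mr(m+r\kappa^*)\log(2m)\log(6MR/\varepsilon)\big)$ dual descent steps;*

(b) *the truncated version makes $O\big(m^2(m+r\log(2m))\log(6MR/\varepsilon)\big)$ price changes.*

**Proof.** At most $r$ rounds end by freezing an index. Consider a round that neither freezes an index nor stops. Let $I_j$, $w_j$, $h_j$ and $H$ refer to the start of its sweep. By Propositions 5 and 4, the gap at the end of the round is at most
$$2m^3H\Big(1-\frac1{8r}\Big)^{8r\ln(4m^3)}\le\frac H2 .$$

If $H=0$, then $t$ now minimizes $g$ on $t+T_F$. By Propositions 1 and 2, the next round stops in Step 1.

If $H>0$, let $j$ and $\sigma$ attain the maximum in (10). By (9), every $y$ in the new set $\Lambda$ satisfies $h_j(y_j)\le H/2<h_j(\sigma)$. The new interval $I_j$ is therefore a subinterval of the old one that omits $\sigma$. Its length is at most $(1-\eta)w_j$. We charge the round to $j$.

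The width $w_j$ is initially at most $R$ and never increases. By Proposition 3, it is at least $\theta/6$ at the start of the sweep of any round charged to $j$. Hence at most $1+\eta^{-1}\ln(6R/\theta)$ rounds are charged to $j$. The total number of rounds is at most
$$r+2+m+48\,m\mu\ln(6MR/\varepsilon)\le51\,m\mu\ln(6MR/\varepsilon),$$
where we used $r+2+m\le4m$ and $3\ln 6>4$.

A round changes the prices once in Step 1 and $O(r\log(2m))$ times in Step 3. Step 2 contributes at most $r$ changes in the exact version and at most $m$ in the truncated version. This gives (a) and (b). □

For totally unimodular $E$, and so for ordinary network flows, part (a) becomes $O(m^2r\log(2m)\log(6R/\varepsilon))$. The returned pair meets the same conditions as in [14], so the suboptimality estimates of [14, Section 7] apply to it unchanged.

## 7. Lower bounds for exact line search

Given a problem and a starting tension, let $N(\varepsilon)$ be the least number of dual descent steps that lead to a tension at which (1) has a solution with $Ex=0$. All admissible directions are allowed, and they may be chosen with full knowledge of the problem. A lower bound on $N(\varepsilon)$ thus applies to our exact version. It also applies to the method of [14, Section 5] under every pivoting rule and every schedule of tolerances ending at $\varepsilon$.

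We say that $E$ has a *$K$-split plane* if there are a set $F$ with $\dim T_F=2$, four indexes outside $F$ (numbered $1,\dots,4$ for convenience), and nonzero scalars $\lambda_1,\dots,\lambda_4$ with the following properties:

- $\alpha=\lambda_1t_1$ and $\beta=\lambda_2t_2$ are coordinates on $T_F$.
- On $T_F$ we have $\lambda_3t_3=\alpha+\sigma\beta$ and $\lambda_4t_4=\beta+\tau\alpha$, where $0<|\sigma|,|\tau|\le1/K$.
- In these coordinates, every admissible $v\in T_F$ is proportional to $(1,\zeta)$ or to $(\zeta,1)$ with $|\zeta|\le1/K$.

On such a plane we construct costs whose level sets are nearly squares, and for which exact line search moves only between their corners.

**Proposition 7.** *Suppose $E$ has a $K$-split plane with $K\ge14$, and let $\bar\lambda=\max_j|\lambda_j|$. Then there are costs and a starting tension, satisfying Assumptions A–C and with bounded dual level sets, such that*
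$$N(\varepsilon)\ge\frac K{14}\ln\frac1{2\bar\lambda\varepsilon}\qquad\text{for all }\varepsilon>0 .$$

**Proof.** Put $\omega=1/K$ and $\nu=1-2\omega$. For an even integer $P$ and a scalar $A>0$, both chosen below, define
$$g_j(s)=\begin{cases}(\lambda_js)^P&j=1,2,\\(\nu\lambda_js)^P&j=3,4,\\A|s|&j\in F,\\0&\text{otherwise.}\end{cases}$$
Each $f_j$ is a positive multiple of $|x_j|^{P/(P-1)}$ or the indicator function of $[-A,A]$ or $\{0\}$. So Assumptions A–C hold. A tension is determined by $t_1$, $t_2$ and its coordinates in $F$, so the level sets are bounded.

Start at the point $t^0\in T_F$ with $\alpha=\beta=1$. The compact set $\{t\in T_F\mid g(t)\le g(t^0)\}$ does not depend on $A$, and there are finitely many admissible directions up to scaling. Once $P$ is fixed, we can therefore take $A$ so large that no admissible $v\notin T_F$ is a descent direction anywhere on this set. All iterates then stay in $T_F$.

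Write $\rho=\max\{|\alpha|,|\beta|\}$. Call a nonzero point *balanced* if $\min\{|\alpha|,|\beta|\}\ge(1-5\omega)\rho$. We claim that, for large $P$, a nonzero point of $T_F$ is balanced whenever the derivative of $g$ along some admissible direction in $T_F$ vanishes there.

By symmetry, take the direction $(1,\zeta)$. The derivative, divided by $P$, is
$$\alpha^{P-1}+\nu(1+\sigma\zeta)\,[\nu(\alpha+\sigma\beta)]^{P-1}+\zeta\,\beta^{P-1}+\nu(\zeta+\tau)\,[\nu(\beta+\tau\alpha)]^{P-1}. \tag{13}$$
The four coefficients are at most $1$ in absolute value. At a nonzero unbalanced point, the absolute values of the four bases compare as follows.

*Case 1: $|\beta|<(1-5\omega)|\alpha|$.* The first base is $\rho$, and the others are at most $(1-\omega)\rho$.

*Case 2: $|\alpha|<(1-5\omega)|\beta|$ and $\zeta\ne0$.* The third base is $\rho$, and the others are at most $(1-\omega)\rho$.

*Case 3: $|\alpha|<(1-5\omega)|\beta|$ and $\zeta=0$.* The third term is absent, and the fourth has coefficient $\nu\tau\ne0$. The fourth base is at least $(1-3\omega)\rho$. The first two are at most $(1-4\omega)\rho\le(1-\omega)(1-3\omega)\rho$.

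Choose $P$ so that $3(1-\omega)^{P-1}$ is less than $\nu|\sigma|$, $\nu|\tau|$ and each of the finitely many nonzero values of $|\zeta|$. In every case, one term of (13) then outweighs the rest, and (13) is nonzero. This proves the claim.

Now consider a step from a balanced point, say along $\pm(1,\zeta)$. It preserves $\beta-\zeta\alpha$, whose absolute value is at least $(1-6\omega)\rho$. The new point therefore has
$$\rho'\ge\frac{1-6\omega}{1+\omega}\,\rho\ge(1-7\omega)\rho\ge e^{-14\omega}\rho .$$
It is a nonzero line minimizer, so it is balanced by the claim. By induction, the point reached after $k$ steps is balanced and has $\rho\ge e^{-14k/K}$.

At a balanced point, $|\lambda_jt_j|\ge(1-6\omega)\rho>\rho/2$ for $j=1,\dots,4$. If $\rho\ge2\bar\lambda\varepsilon$, then $|t_j|>\varepsilon$ for these four indexes. Any $x$ satisfying (1) then has $x_jt_j>0$ for $j=1,\dots,4$, and $x_jt_j=0$ for all other $j$. Thus $x^Tt>0$, which rules out $Ex=0$. Termination after $k$ steps therefore requires $e^{-14k/K}<2\bar\lambda\varepsilon$. □

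**Corollary 1.** *For every $K\ge14$ and every even $r\ge2$, there is a problem satisfying Assumptions A–D, with an $r\times2r$ matrix, $M=K$, $R=3$ and $\sqrt{K^2-1}\le\kappa^*\le K$, such that*
$$N(\varepsilon)\ge\frac{rK}{28}\ln\frac1{2\varepsilon}\qquad\text{for } 0<\varepsilon<\tfrac12 .$$

**Proof.** Let $\omega=1/K$, and first take
$$E=\begin{pmatrix}1&0&1&\omega\\0&1&\omega&1\end{pmatrix}.$$
Up to scaling, the admissible directions are
$$(1,0,1,\omega),\quad(0,1,\omega,1),\quad(1,-\omega,1-\omega^2,0),\quad(-\omega,1,0,1-\omega^2),$$
and all four are elementary in $T$. So $M=K$ is valid, and $T$ is a $K$-split plane with $F=\emptyset$ and all $\lambda_j=1$.

The ratio $|v_1/v_4|$ for the first vector, multiplied by $|v_4/v_1|$ for the last, equals $K^2-1$. This product is invariant under scaling of the coordinates, so $(\kappa^*)^2\ge K^2-1$.

Now take the direct sum of $r/2$ copies of the problem given by Proposition 7. Each admissible direction involves a single copy, and each copy must meet the stopping condition. The step counts therefore add. Finally, $g(t^0)\le2r$, so $\|t\|\le(1+\omega)(2r)^{1/P}$ on the initial level set. This is at most $3/2$ for large $P$, which gives $R=3$. □

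For fixed $r$ and $\varepsilon\le1/K$, Proposition 6(a) and Corollary 1 give $N(\varepsilon)=\Theta(K\log(1/\varepsilon))$ on these problems. The truncated version solves them with $O(\log(1/\varepsilon))$ price changes.

We next show that a large $\kappa^*$ always produces this obstruction. The treatment of chordless cycles in the proof adapts a classical argument from the theory of totally unimodular matrices (cf. [2]).

**Proposition 8.** *Let $E$ have full row rank, and suppose that $K=(\kappa^*)^{1/(20m^3)}\ge14$. Then $E$ has a $K$-split plane.*

**Proof.** Each set $B$ of $r$ independent columns gives a tableau
$$t_k=\sum_{i\in B}a_{ik}t_i\qquad(k\notin B,\ t\in T).$$
A $2\times2$ submatrix with nonzero entries has the *cross ratio* $\psi=a_{ik'}a_{i'k}/(a_{ik}a_{i'k'})$. Let $\chi$ be the maximum of $1$ and all values $|\psi|$ over all tableaus.

Swapping the two columns inverts $\psi$. If $\psi\ne1$, pivoting on $a_{ik}$ produces the cross ratio $-\psi/(1-\psi)$. Hence
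$$\chi^{-1}\le|\psi|\le\chi,\qquad\text{and}\qquad\chi^{-2}\le|1-\psi|\le\chi^2\ \text{ if }\psi\ne1. \tag{14}$$

*We first show that $\kappa^*\le\chi^{5m^2}$.* Associate with each tableau the bipartite graph of its nonzero entries. Give an edge the *gain* $|a_{ik}|$ from $i$ to $k$, and the reciprocal gain from $k$ to $i$. Gains multiply along walks.

A cycle of length four has gain $|\psi|$ for some cross ratio $\psi$. In a longer chordless cycle, pivoting on an edge replaces that edge and its two neighbours by a single edge of the same total gain, and the shorter cycle is again chordless. So every chordless cycle has gain in $[\chi^{-1},\chi]$. A cycle of length $\ell$ splits along chords into at most $\ell/2-1$ chordless cycles. It follows that
$$\text{every closed walk of length }\ell\text{ has gain in }[\chi^{-\ell/2},\chi^{\ell/2}]. \tag{15}$$

Consider a pivot on $a_{ik}$, and let $i'\ne i$ be a row index and $k'\ne k$ a column index. The pivot formulas match each old edge with a walk in the new graph:

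- The edge $i\to k$ keeps its gain.
- The edge $i\to k'$ has the same gain as the new walk $i\to k\to k'$.
- The edge $i'\to k$ has the same gain as the new walk $i'\to i\to k$.
- If the edge $i'\to k'$ survives, its gain is multiplied by $1$ or by $|1-\psi|$. If it disappears, it has the same gain as the new walk $i'\to i\to k\to k'$.

By (14), a simple path thus becomes a walk of length less than $3m$, whose gain differs by a factor of at most $\chi^{2m}$. Erase closed subwalks and apply (15). We obtain a simple path with the same ends, whose gain differs from the original by a factor of at most $\chi^{4m}$.

Fix one tableau, and scale the coordinates so that all edges of a spanning forest of its graph have gain $1$. Scaling does not affect cross ratios. Closing a simple path through the forest and using (15) shows that every simple path in this graph has gain at most $\chi^m$.

Any ratio $|v_k/v_i|$ of two nonzero entries of an elementary vector of $T$ is the gain of an edge in some tableau. That tableau is at most $r$ pivots away from the fixed one. Therefore $\kappa^*\le\chi^{4mr+m}\le\chi^{5m^2}$, and so $\chi\ge K^{4m}$.

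*We now construct the plane.* Choose a tableau and indexes $i,i',k,k'$ with $|\psi|=1/\chi$, and put $F=B\setminus\{i,i'\}$. Since $E$ has full row rank, the pairs $(u,E^Tu)$ with $E^Tu\in T_F$ form a plane. An elementary vector in this plane vanishes at some coordinate that is not identically zero on it. So the admissible directions in $T_F$ lie on at most $n+m\le2m$ lines.

Assign to each line the slope $|v_{i'}/v_i|\in[0,\infty]$. The lines $v_k=0$ and $v_{k'}=0$ are admissible, and their slopes are
$$s_k=|a_{ik}/a_{i'k}|,\qquad s_{k'}=|a_{ik'}/a_{i'k'}|=s_k/\chi .$$
In $[s_{k'},s_k]$ there are thus two consecutive slopes with ratio at least $\chi^{1/(2m)}\ge K^2$. Let $s$ be their geometric mean, and set $\alpha=st_i$ and $\beta=t_{i'}$.

In these coordinates, every admissible line in $T_F$ has absolute slope at most $1/K$ or at least $K$. Moreover, $t_k$ is proportional to $\alpha+\sigma\beta$ and $t_{k'}$ to $\beta+\tau\alpha$, where $|\sigma|=s/s_k$ and $|\tau|=s_{k'}/s$ lie in $(0,1/K]$. □

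Combining Propositions 6, 7 and 8 gives a characterization.

**Corollary 2.** *For a matrix $E$, let $\Gamma(E)$ be the supremum of $\limsup_{\varepsilon\downarrow0}N(\varepsilon)/\ln(1/\varepsilon)$ over all costs and starting tensions satisfying Assumptions A–D. On any family of full row rank matrices of a fixed size, $\Gamma$ is bounded if and only if $\kappa^*$ is bounded.* □

## 8. Conclusion and extensions

With guided directions, finite termination of the relaxation method becomes a bound that is logarithmic in $R/\varepsilon$ and otherwise independent of the costs. Under exact line search, the worst-case dependence on $\kappa^*$ is linear. Truncation removes this factor.

The boundedness in Assumption D can be secured by preprocessing. Let $\bar x$ be feasible with finite cost. The recession cone of the dual level sets is
$$\mathcal K=\{v\in T\mid v_j>0\Rightarrow\bar x_j=c_j,\ \ v_j<0\Rightarrow\bar x_j=l_j\}.$$
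Choose $v^0\in\mathcal K$ with maximal support $J_0$. Fix $x_j=\bar x_j$ for $j\in J_0$, and take the differences $x_j-\bar x_j$, $j\notin J_0$, as the variables of a smaller monotropic program.

A recession direction of the reduced dual extends to some $v\in T$, and $v+\lambda v^0\in\mathcal K$ for large $\lambda$. By maximality, $v$ vanishes outside $J_0$. The reduced level sets are therefore bounded. Given a feasible $\varepsilon$-CS pair of the reduced problem, add $\lambda v^0$ to its tension. This changes nothing outside $J_0$, and by Assumption C it yields complementary slackness on $J_0$ for large $\lambda$.

The guided steps can also serve as an occasional safeguard. Step 1 may make any finite number of ordinary dual descent steps, such as cheap single-price steps, without affecting the bound on the number of rounds.

Two limitations remain. First, a guided direction satisfies $g'(t;v)<0$, and hence $C^{\varepsilon'}(v,t)<0$ for small $\varepsilon'>0$, but possibly not for $\varepsilon'=\varepsilon$. We prove no upper bound for methods in which every step must pass the test at the fixed tolerance $\varepsilon$. Second, our upper and lower bounds agree in $\kappa^*$ and $\varepsilon$, but not in their polynomial dependence on the dimensions.

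## References

[1] D.P. Bertsekas, P.A. Hosein and P. Tseng, "Relaxation methods for network flow problems with convex arc costs," *SIAM Journal on Control and Optimization* 25 (1987) 1219–1243.

[2] P. Camion, "Characterization of totally unimodular matrices," *Proceedings of the American Mathematical Society* 16 (1965) 1068–1073.

[3] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints," *SIAM Journal on Optimization* 26 (2016) 856–889.

[4] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," arXiv:1912.06252.

[5] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, "On circuit diameter bounds via circuit imbalances," arXiv:2111.07913.

[6] F. Ekbatani, B. Natura and L.A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616.

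[7] R. Hemmecke, S. Onn and R. Weismantel, "A polynomial oracle-time algorithm for convex integer minimization," *Mathematical Programming* 126 (2011) 97–117.

[8] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

[9] A.V. Karzanov and S.T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications," *SIAM Journal on Computing* 26 (1997) 1245–1275.

[10] B. Natura, "Circuit diameter of polyhedra is strongly polynomial," arXiv:2602.06958 (2026).

[11] R.T. Rockafellar, *Network Flows and Monotropic Optimization* (Wiley, New York, 1984).

[12] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[13] P. Tseng, "An ε-out-of-kilter method for monotropic programming," *Mathematics of Operations Research* 26 (2001) 221–233.

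[14] P. Tseng and D.P. Bertsekas, "Relaxation methods for monotropic programs," *Mathematical Programming* 46 (1990) 127–151.
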